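# A Short Proof of the Oracle Property of the Adaptive LASSO in Stationary and Nonstationary Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kock (2012) proved that the Adaptive LASSO is oracle efficient in autoregressions with or without a unit root. We give one elementary proof for both cases. It compares the value of the objective function at its minimizer with the values at two other points. The first comparison removes the irrelevant variables, and the second bounds the distance to the oracle least squares estimator. No epi-convergence, first order conditions for the penalized problem, or preliminary rate for the penalized estimator is needed.

The least squares rates behind the adaptive weights are also proved, without a functional central limit theorem or stochastic integrals. The conditions on the tuning parameters are unchanged, and two moments of the errors suffice in place of four.

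*Keywords:* Adaptive LASSO, oracle efficiency, autoregression, unit root, projection.

*JEL classification:* C13, C22.

## 1. Introduction

An estimator has the oracle property if it discards the irrelevant regressors with probability tending to one and estimates the other coefficients as well as least squares in the true model. Zou (2006) obtained this property by giving the LASSO of Tibshirani (1996) data dependent weights. Kock (2012, Theorems 1 and 2; see also Kock, 2016) extended the result to the Dickey-Fuller regression

$$\Delta y_t=\rho^*y_{t-1}+\sum_{j=1}^p\beta_j^*\Delta y_{t-j}+\epsilon_t. \tag{1}$$

In this model the decision to keep or drop $y_{t-1}$ is a decision about the presence of a unit root.

Three methods are in common use for results of this kind. Zou and Kock find the limit of a localized objective function and pass to its minimizer by epi-convergence (Knight, 1999). They then use first order conditions to obtain exact zeros.

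A second method constructs a candidate solution and verifies its signs and the Karush-Kuhn-Tucker conditions. See Zhao and Yu (2006), Huang et al. (2008) and Wainwright (2009), and for time series Mendes (2011) and Kock and Callot (2015).

The third method, going back to Fan and Li (2001), first proves a rate for the penalized estimator. It uses the rate to exclude the irrelevant variables, and finally expands the first order conditions. Ghosh et al. (2026, Theorem 5.1 and Proposition 5.2) give a compact version for designs in which $X'X/T$ has a positive definite limit.

With a unit root, each method needs further input on the integrated regressor. Kock takes it from the weak convergence of sample moments to functionals of Brownian motion.

The present proof simplifies both the optimization and the probability. (i) We project the fitted values on the relevant regressors. This strictly lowers the objective unless the irrelevant coefficients are already zero. Selection therefore comes first, from one inequality, and consistency is a consequence. (ii) We bound the length of the integrated regressor from below by its inner product with a constant vector. The ordinary central limit theorem then does the work of the functional one. The only limit theorems we quote are the ergodic theorem and the central limit theorems for independent variables and for stationary martingale differences.

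Section 2 describes the model and the estimator. Section 3 states the oracle theorems, Section 4 presents the finite sample bound behind them, and Section 5 concludes. The Appendix contains the proofs.

## 2. Setup and Notation

The lag length $p$ is fixed, and $(\epsilon_t)_{t\in\mathbb Z}$ is i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. Put $b(z)=1-\sum_{j=1}^p\beta_j^*z^j$. We consider two cases.

**(U) Unit root.** Here $\rho^*=0$, the polynomial $b$ has no zeros in $|z|\le1$, and $\Delta y_t$ is the stationary solution of (1). The level $y_0$ is any random variable.

**(S) Stationarity.** The polynomial $(1-z)b(z)-\rho^*z$ has no zeros in $|z|\le1$, and $y_t$ is the stationary solution of (1). Taking $z=1$ shows that $\rho^*\neq0$.

These root conditions are implicit in Kock (2012), where the matrices $\Sigma$ and $Q$ below are moments of stationary vectors and the limits quoted from Hamilton (1994) presuppose them. Case (S) includes all his stationary models with $\rho^*\in(-2,0)$.

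### 2.1. Notation

Let $z_t=(\Delta y_{t-1},\dots,\Delta y_{t-p})'$ and $x_t=(y_{t-1},z_t')'$. Set $\Sigma=E(z_tz_t')$ and, under (S), $Q=E(x_tx_t')$. The coordinates of $x_t$ and of $\theta=(\rho,\beta')'$ are numbered $0,\dots,p$. Stacking $t=1,\dots,T$ turns (1) into $Y=X\theta^*+\epsilon$, where $X$ has columns $X_0,\dots,X_p$. Define

$$\mathcal A=\{j\ge1:\beta_j^*\ne0\},\qquad R=\{j\geq 0:\theta_j^*\ne0\},\qquad N=\{j\geq 0:\theta_j^*=0\}.$$

Thus $R=\mathcal A$ under (U) and $R=\{0\}\cup\mathcal A$ under (S). A set used as a subscript selects entries of a vector, columns of $X$, or a principal submatrix of a moment matrix. The norm $\|\cdot\|$ is Euclidean, and $\Rightarrow$ is convergence in distribution.

Let $\tilde\theta=(\tilde\rho,\tilde\beta')'$ be the least squares estimator. Given $\lambda_T,\gamma_1,\gamma_2>0$, the Adaptive LASSO $\hat\theta=(\hat\rho,\hat\beta')'$ minimizes

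$$\Psi(\theta)=\|Y-X\theta\|^2+\sum_{j=0}^p\mu_j|\theta_j|, \tag{2}$$

where

$$\mu_j=\lambda_T|\tilde\theta_j|^{-g_j},\qquad g_0=\gamma_1,\quad g_1=\dots=g_p=\gamma_2.$$

We use the convention $\infty\cdot0=0$, so an infinite weight forces its coefficient to be zero. Lemma 2 shows that $X$ has full column rank with probability tending to one. Off that event the estimators may be defined arbitrarily.

Let $P$ be the orthogonal projection on the columns of $X_R$, and put $M=I-P$. The oracle estimator $\theta^o$ is defined by $\theta^o_N=0$ and $X\theta^o=PY$. Finally, $s_j=\sqrt T$ for every $j$, except that $s_0=T$ under (U).

## 3. Oracle results

The first theorem treats the unit root case.

**Theorem 1 (Nonstationary case).** *Suppose that (U) holds and that*

$$\frac{\lambda_T}{T^{1-\gamma_1}}\to\infty,\qquad\frac{\lambda_T}{T^{1/2-\gamma_2/2}}\to\infty,\qquad\frac{\lambda_T}{T^{1/2}}\to0.$$

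*Then:*

1. $T\hat\rho=O_p(1)$ *and* $\sqrt T(\hat\beta-\beta^*)=O_p(1)$.
2. $\Pr(\hat\rho=0)\to1$ *and* $\Pr(\hat\beta_{\mathcal A^c}=0)\to1$.
3. $\sqrt T(\hat\beta_{\mathcal A}-\beta^*_{\mathcal A})\Rightarrow\mathcal N\big(0,\sigma^2[\Sigma_{\mathcal A}]^{-1}\big)$.

Under stationarity $y_{t-1}$ is relevant, and the condition involving $\gamma_1$ disappears.

**Theorem 2 (Stationary case).** *Suppose that (S) holds and that*

$$\frac{\lambda_T}{T^{1/2-\gamma_2/2}}\to\infty,\qquad\frac{\lambda_T}{T^{1/2}}\to0.$$

*Then:*

1. $\sqrt T(\hat\theta-\theta^*)=O_p(1)$.
2. $\Pr(\hat\rho=0)\to0$ *and* $\Pr(\hat\beta_{\mathcal A^c}=0)\to1$.
3. $\sqrt T\big(\hat\rho-\rho^*,(\hat\beta_{\mathcal A}-\beta^*_{\mathcal A})'\big)'\Rightarrow\mathcal N\big(0,\sigma^2[Q_{\{0\}\cup\mathcal A}]^{-1}\big)$.

Two observations allow a common proof. In both cases every relevant regressor is stationary. In both cases the tuning conditions give

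$$\frac{\lambda_T}{\sqrt T}\to0\qquad\text{and}\qquad\frac{s_j^{1-g_j}}{\lambda_T}\to0\quad\text{for all }j\in N. \tag{3}$$

## 4. Finite sample analysis

The following lemma is deterministic. It holds for any $Y$ and $X$, any partition of the indices into $R$ and $N$, and any weights $\mu_j\in[0,\infty]$ that are finite on $R$.

**Lemma 1.** *Suppose that $X_R$ has full column rank, with smallest singular value $\kappa$, and put $\delta=\|\mu_R\|/\kappa$. If*

$$\mu_j>2|X_j'MY|+\delta\|X_j\|\qquad\text{for all }j\in N, \tag{4}$$

*then every minimizer $\hat\theta$ of (2) satisfies*

$$\hat\theta_N=0\qquad\text{and}\qquad\|\hat\theta-\theta^o\|\le\delta/\kappa.$$

If $R$ is empty, we take $P=0$ and $\delta=0$. The conclusion is then $\hat\theta=\theta^o=0$, and statements below about $\kappa$ or the coordinates in $R$ are void.

Condition (4) weighs a saving against two costs. Suppose that we drop an irrelevant regressor and let the relevant ones reproduce as much of its contribution as they can. Per unit of its coefficient, we save $\mu_j$ in penalty. We pay at most $2|X_j'MY|$ in fit and at most $\delta\|X_j\|$ in extra penalty on the relevant coefficients.

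Conditions of this type are known. The closest are the correlation condition of Tropp (2006, Lemma 6), the weighted irrepresentable condition in van de Geer et al. (2010, Section 6.5), and the events in Mendes (2011, Proposition 1). Our contribution here is the short derivation by projection. The second half of the proof is the usual comparison with least squares.

## 5. Conclusion

The oracle property in (1) follows from two comparisons of the objective function and a few orders of magnitude. Under a unit root the integrated regressor is absent from the oracle model, so the Dickey-Fuller limit distribution is never needed. The stationary and nonstationary cases differ only in the scale $s_0$ and in whether the index $0$ is relevant.

## 6. Appendix

**Proof of Lemma 1.** By the triangle and Cauchy-Schwarz inequalities, every $\theta$ satisfies

$$\sum_{k\in R}\mu_k\big(|\theta_k|-|\hat\theta_k|\big)\le\|\mu_R\|\,\|\theta_R-\hat\theta_R\|\le\delta\,\|X_R(\theta_R-\hat\theta_R)\|. \tag{5}$$

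Put $h=X_N\hat\theta_N$, and define $\bar\theta$ by $\bar\theta_N=0$ and $X_R\bar\theta_R=X_R\hat\theta_R+Ph$. Then $X\hat\theta=X\bar\theta+Mh$ and $MX\bar\theta=0$, so

$$\|Y-X\hat\theta\|^2=\|Y-X\bar\theta\|^2-2h'MY+\|Mh\|^2.$$

Using (5) with $\theta=\bar\theta$, and $\|Ph\|\le\|h\|$, we get

$$
\begin{aligned}
0\ge\Psi(\hat\theta)-\Psi(\bar\theta)&\ge\sum_{j\in N}\mu_j|\hat\theta_j|-2h'MY-\delta\|h\|\\
&\ge\sum_{j\in N}\big(\mu_j-2|X_j'MY|-\delta\|X_j\|\big)|\hat\theta_j|.
\end{aligned}
$$

By (4), $\hat\theta_N=0$.

Consequently $X(\hat\theta-\theta^o)$ lies in the column space of $X_R$ and is orthogonal to $Y-X\theta^o$. Let $d$ be its length. Pythagoras' theorem and (5) give

$$0\ge\Psi(\hat\theta)-\Psi(\theta^o)\ge d^2-\delta d.$$

Hence $\kappa\|\hat\theta-\theta^o\|\le d\le\delta$. $\square$

We next record the standard limits for the stationary regressors. Let $(v_t,\Gamma)=(z_t,\Sigma)$ under (U) and $(v_t,\Gamma)=(x_t,Q)$ under (S). Let $V$ have rows $v_t'$, and let $\iota=(1,\dots,1)'\in\mathbb R^T$.

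By the root conditions, $v_t$ is a mean zero, square integrable moving average of $\epsilon_{t-1},\epsilon_{t-2},\dots$. The matrix $\Gamma$ is positive definite. Indeed, for $a\ne0$, the variable $a'v_t$ is a nontrivial combination of finitely many values of a causal autoregression, and the most recent value that occurs contains an innovation independent of the rest.

The ergodic theorem applies to $v_t$ and $v_tv_t'$. We also use the theorem of Billingsley (1961): a stationary ergodic martingale difference sequence $m_t$ with finite variance satisfies $T^{-1/2}\sum_{t\le T}m_t\Rightarrow\mathcal N(0,Em_1^2)$. Taking $m_t=a'v_t\epsilon_t$ for arbitrary $a$, we obtain

$$\frac{V'V}{T}\xrightarrow{p}\Gamma,\qquad\frac{V'\iota}{T}\xrightarrow{p}0,\qquad\frac{V'\epsilon}{\sqrt T}\Rightarrow\mathcal N(0,\sigma^2\Gamma). \tag{6}$$

Let $P_V$ project on the columns of $V$, and put $M_V=I-P_V$. Since $\|P_Vw\|^2=w'V(V'V)^{-1}V'w$, it follows that

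$$\|P_V\epsilon\|=O_p(1),\qquad\|P_V\iota\|=o_p(\sqrt T). \tag{7}$$

The orders in the next lemma are classical; see Hamilton (1994). We prove them so that no unit root theory has to be quoted. The proof uses the decomposition of Beveridge and Nelson (1981), in the manner of Phillips and Solo (1992), and the partial regression formula of Frisch and Waugh (1933).

**Lemma 2.** *Under (U) or (S), $X$ has full column rank with probability tending to one, and for every $j$,*

$$\|X_j\|=O_p(s_j),\qquad X_j'\epsilon=O_p(s_j),\qquad\tilde\theta_j-\theta_j^*=O_p(1/s_j).$$

**Proof.** Under (S) we have $X=V$, and all claims follow from (6). Assume (U). The first two claims for $j\ge1$ again follow from (6).

Put $\xi_t=y_{t-1}-\sum_{j=1}^p\beta_j^*y_{t-1-j}$. By (1), this is a random walk: $\xi_t=\xi_1+\sum_{i=1}^{t-1}\epsilon_i$. Since $y_{t-1}-y_{t-1-j}$ is a sum of entries of $z_t$, there is a fixed vector $\pi$ such that

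$$\xi=b(1)X_0+V\pi,\qquad b(1)\neq0. \tag{8}$$

Independence of the errors gives

$$E\|\xi-\xi_1\iota\|^2\le\sigma^2T^2,\qquad E\big[(\xi-\xi_1\iota)'\epsilon\big]^2\le\sigma^4T^2.$$

The term $\xi_1\iota$ contributes only $O_p(\sqrt T)$ to $\|\xi\|$ and to $\xi'\epsilon$, so both are $O_p(T)$. By (6) and (8), so are $\|X_0\|$ and $X_0'\epsilon$.

For a lower bound on $\|M_VX_0\|$, note that

$$\frac{\iota'\xi}{T^{3/2}}=\frac{\xi_1}{\sqrt T}+\frac1{\sqrt T}\sum_{i=1}^T\Big(1-\frac iT\Big)\epsilon_i\Rightarrow G\sim\mathcal N(0,\sigma^2/3)$$

by Lindeberg's central limit theorem. Its condition holds because the weights are bounded and the errors are i.i.d. with finite variance. By (7), $(P_V\iota)'\xi=o_p(T^{3/2})$. Hence (8) and the Cauchy-Schwarz inequality give

$$\frac{|b(1)|\,\|M_VX_0\|}{T}=\frac{\|M_V\xi\|}{T}\ge\frac{|\iota'M_V\xi|}{T^{3/2}}=\frac{|\iota'\xi-(P_V\iota)'\xi|}{T^{3/2}}\Rightarrow|G|.$$

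Since $\Pr(G=0)=0$, we conclude that $T/\|M_VX_0\|=O_p(1)$. Together with (6), this proves the rank claim.

Finally, partial regression and (7) give

$$\tilde\rho=\frac{X_0'\epsilon-X_0'P_V\epsilon}{\|M_VX_0\|^2}=O_p(1/T),\qquad\|V(\tilde\beta-\beta^*)\|=\|P_V(\epsilon-\tilde\rho X_0)\|=O_p(1).$$

By (6), the second relation implies $\tilde\beta-\beta^*=O_p(T^{-1/2})$. $\square$

**Proof of Theorems 1 and 2.** The columns of $X_R$ are among those of $V$. Thus (6) and (7) give $1/\kappa=O_p(T^{-1/2})$, $\|P\epsilon\|=O_p(1)$ and

$$\sqrt T(\theta^o_R-\theta_R^*)=\Big(\frac{X_R'X_R}{T}\Big)^{-1}\frac{X_R'\epsilon}{\sqrt T}\Rightarrow\mathcal N\big(0,\sigma^2[\Gamma_R]^{-1}\big). \tag{9}$$

For $k\in R$, Lemma 2 gives $\tilde\theta_k\xrightarrow{p}\theta_k^*\ne0$, so $\mu_k=O_p(\lambda_T)$. Therefore $\delta=O_p(\lambda_T/\sqrt T)=o_p(1)$.

For $j\in N$, the identity $MY=M\epsilon$ and Lemma 2 give

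$$|X_j'MY|\le|X_j'\epsilon|+\|X_j\|\,\|P\epsilon\|=O_p(s_j).$$

By Lemma 2 and (3), it follows that

$$\frac{2|X_j'MY|+\delta\|X_j\|}{\mu_j}=O_p(s_j)\,\frac{|\tilde\theta_j|^{g_j}}{\lambda_T}=O_p\Big(\frac{s_j^{1-g_j}}{\lambda_T}\Big)=o_p(1).$$

So (4) holds with probability tending to one. Lemma 1 now yields

$$\Pr(\hat\theta_N=0)\to1,\qquad\sqrt T\,\|\hat\theta-\theta^o\|=O_p(\lambda_T/\sqrt T)=o_p(1). \tag{10}$$

Part 3 of each theorem follows from (9), (10) and Slutsky's lemma. Part 1 follows from part 3 for the coordinates in $R$, and from $\Pr(\hat\theta_N=0)\to1$ for those in $N$. In particular, $\hat\theta_k\xrightarrow{p}\theta_k^*\ne0$ for $k\in R$, so $\Pr(\hat\theta_k=0)\to0$. Together with (10), this proves part 2. $\square$
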